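\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\norm}[1]{\|#1\|}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Sharp worst-case convergence rates of social power\\ in influence networks with stubborn individuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how slowly social power can converge under Friedkin-Johnsen opinion dynamics with reflected appraisal. Suppose that all susceptibilities are at most $\theta\in(0,1)$ and that appraisal takes place after every $\tau$ opinion updates. We prove that, on every fixed network and from every initial state, the distance to equilibrium after $s$ appraisals is $O(\lambda^s)$, where $\lambda=1-(1-\theta)(1-\theta^\tau)$ and the implied constant depends only on $\theta$. A group of two attains this rate, and for each larger group size the gap $1-\lambda$ is optimal within a factor of four. For the two models of Tian et al., the exact worst-case rates over all networks are therefore $\theta$ over issue sequences and $\theta(2-\theta)$ over a single issue. Two further results concern issue sequences. Initial social power is forgotten at rate $\theta$ even if the network and the susceptibilities, still bounded by $\theta$, switch arbitrarily. Among fixed networks of $n$ individuals, the worst rate is $1-(c_n+o(1))(1-\theta)$ as $\theta\to1$, where $c_n=\frac2n\sqrt{(n-1)(2n-3)}$.
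\end{abstract}

\noindent\textbf{Keywords:} social power, reflected appraisal, Friedkin-Johnsen model, convergence rate, switching networks

\section{Introduction}

\paragraph*{Problem description and motivation}
Under reflected appraisal, the weight that individuals place on their own opinions equals the influence they have exerted on the group. Tian, Jia, MirTabatabaei, Wang, Friedkin and Bullo \cite{T} coupled this mechanism with the Friedkin-Johnsen (FJ) model \cite{FJ}, in which individuals stay attached to their initial opinions. Appraisal occurs at the end of each issue in their first model, and after each opinion update in their second. We ask how fast social power is guaranteed to settle when only a bound on the susceptibilities is known, and how the answer depends on the frequency of appraisal.

\paragraph*{Literature review}
Friedkin \cite{F} formalized reflected appraisal, and Jia et al.\ \cite{J} analyzed it without stubbornness in the DeGroot-Friedkin (DF) model. Ye et al.\ \cite{Y} proved exponential convergence of the DF model on irreducible non-star networks, fixed or switching. Versions with more frequent appraisal, again without stubbornness, appear in \cite{X,JFB}.

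Let $\theta_{\max},\theta_{\min},\theta_{\rm ave}$ be the largest, smallest and average susceptibilities of $n$ stubborn individuals. For general topology, \cite[Theorems 4 and 6]{T} prove exponential convergence under the conditions
\begin{equation}\label{old}
\theta_{\max}<\frac{n}{n+2(1+n\theta_{\rm ave}-\theta_{\min})}\quad\text{(issue sequences)},\qquad
\theta_{\max}<\frac12\quad\text{(single issue)}.
\end{equation}
The contraction constants obtained there reach $1$ at these thresholds. Conjecture 1 of \cite{T} asserts uniqueness of the equilibrium and exponential convergence whenever $\theta_{\max}<1$. Uniqueness was later proved by Tian, Fontan, Kawano, Zhang, Kashima and Johansson \cite[Theorem 1]{P}, who also give sufficient conditions for convergence of a related perception dynamics. We know of no earlier determination of the worst-case rate of either model.

\paragraph*{Contributions}
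Assume that all susceptibilities are at most $\theta\in(0,1)$. First, we place both models in a family with $\tau\in\{1,2,\dots,\infty\}$ opinion updates per appraisal. We prove that the worst rate over all fixed networks is exactly $1-(1-\theta)(1-\theta^\tau)$. The error bounds are global, explicit and independent of the group size. In particular, conditions \eqref{old} are unnecessary, and the conjecture of \cite{T} follows.

Second, over issue sequences, we show that arbitrary switching of the network and the susceptibilities does not increase the worst-case rate $\theta$.

Third, we study groups of prescribed size. For every $n$ and $\tau$, the gap between our rate and $1$ is optimal within a factor of four. Over issue sequences, we find the exact leading constant of the worst gap as $\theta\to1$ for every $n$.

We borrow three tools. These are the random-walk interpretation of the FJ model (see, e.g., \cite{GS}), the state-dependent norm of \cite{Y}, and the idea behind Brauer's ovals \cite{B} of bounding a spectrum through pairs of indices. The main new ingredient is a sharp inequality for pairs of individuals, Theorem~\ref{gain}(iii).

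\paragraph*{Paper organization}
Section~\ref{s2} defines the model, and Section~\ref{s3} estimates its feedback at equilibrium. Sections~\ref{s4} and~\ref{s5} give upper and lower bounds on the rates, and Section~\ref{s6} concludes. The proofs are in the Appendices.

\paragraph*{Notations}
We write $\one$ for the all-ones vector, $\e_i$ for the standard basis vectors and $\Delta_n$ for the set of probability vectors in $\mathbb R^n$. For a matrix $E$, $E_j$ is its $j$-th row and $\norm{E}_\infty=\max_j\norm{E_j}_1$. Inequalities between vectors are entrywise.

\section{Modeling}\label{s2}

A network of $n\ge2$ individuals consists of a relative interaction matrix $C$ and a susceptibility matrix $\Theta=\diag(\theta_1,\dots,\theta_n)$. Fix $\theta\in(0,1)$.

\begin{assumption}\label{A}
The matrix $C$ is row-stochastic with zero diagonal, and $0\le\theta_i\le\theta$ for all $i$.
\end{assumption}

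No connectivity is assumed. Put $L=I-C$ and, for $z\in\Delta_n$,
\[
W(z)=\diag(z)+(I-\diag(z))C,\qquad U(z)=(I-\Theta W(z))^{-1}(I-\Theta),\qquad F(z)=U(z)^T\one/n .
\]
The row-stochastic matrix $U(z)$ maps initial to final opinions in the FJ model with self-weights $z$. The vector $F(z)$ is the resulting social power.

\begin{definition}
(The model with appraisal period $\tau$) Let $\tau\in\{1,2,\dots,\infty\}$, let $x(0)\in\Delta_n$, and let $V(0)$ be row-stochastic. For $s\ge0$, set $V(s,0)=V(s)$ and
\begin{equation}\label{sys}
\begin{aligned}
V(s,t+1)&=\Theta W(x(s))V(s,t)+I-\Theta,\qquad 0\le t<\tau,\\
V(s+1)&=V(s,\tau),\qquad x(s+1)=V(s+1)^T\one/n .
\end{aligned}
\end{equation}
Here $V(s,\infty)=\lim_{t\to\infty}V(s,t)=U(x(s))$.
\end{definition}

For $\tau=1$ and $V(0)=I$, system \eqref{sys} is the model of \cite{T} over a single issue. For $\tau=\infty$, it is their model over issue sequences, $x(s+1)=F(x(s))$. Throughout, $\theta^\infty=0$ and
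\[
\epsilon=1-\theta,\qquad a=\frac{\theta}{\epsilon},\qquad a_i=\frac{\theta_i}{1-\theta_i},\qquad m=\frac{n-2}{n},\qquad \eta=m\epsilon,\qquad \gamma=\frac{2\theta}{1+\theta}.
\]
Note that $a_i\le a$ and $1/n=(1-m)/2$.

\section{Equilibrium analysis}\label{s3}

\subsection{Properties of the social power map}

\begin{lemma}\label{basic}
(Properties of $U$ and $F$) Let Assumption~\ref{A} hold and let $z\in\Delta_n$. Write $U=U(z)$, $p=F(z)$, $v_i=U_{ii}$, $w_i=1-v_i$ and $d_i=(LU)_{ii}$. Then, for all $j\ne i$:
\begin{enumerate}
\item $\diag(a_k(1-z_k))LU=I-U$, and in particular $w_i=a_i(1-z_i)d_i$;
\item $v_i\ge\epsilon$, $p_i\ge\epsilon/n$, and $v_i-U_{ji}\ge\epsilon v_i/(1-\theta z_j)$;
\item $0\le d_i\le v_i$ and $v_i-p_i\ge d_i/n+\eta v_i$;
\item $U_{ji}\le w_j(v_i+U_{ij})$;
\item if $\max_k z_k<1$, then for all $z'\in\Delta_n$,
\[
F(z')-F(z)=(I-U)^T\diag\Big(\frac{F_k(z')}{1-z_k}\Big)(z'-z).
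\]
\end{enumerate}
\end{lemma}

\subsection{Feedback gains at equilibrium}

By Brouwer's theorem, $F$ has a fixed point $x^*$. With $V^*=U(x^*)$, the pair $(V^*,x^*)$ is an equilibrium of \eqref{sys} for every $\tau$. Its uniqueness, known from \cite{P}, is not assumed below. Lemma~\ref{basic}(ii) gives $1-x_i^*\ge\epsilon/2$, so we may define
\[
K=(I-\diag(x^*))^{-1}(I-V^*),\qquad \kappa_i=K_{ii}=\frac{1-V^*_{ii}}{1-x_i^*}.
\]
The off-diagonal entries of $K_i$ are nonpositive and sum to $-\kappa_i$. By Lemma~\ref{basic}(v), the gain $\kappa_i$ measures how strongly an error in the self-weight of individual $i$ is passed on to the next appraisal.

\begin{theorem}\label{gain}
(Bounds on the gains) Under Assumption~\ref{A}, for all $j\ne i$:
\begin{enumerate}
\item $\kappa_i\le5\theta/4$, and $\kappa_i\le\theta$ if $x_i^*\ge1/2$;
\item $\kappa_i\big(1-\gamma\eta(1-V_{ii}^*)\big)\le\gamma$;
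\item $x_i^*\kappa_i+x_j^*\kappa_j+\epsilon\kappa_i\le\theta(1+\epsilon)$.
\end{enumerate}
\end{theorem}

Statement (ii) will control trajectories far from equilibrium. Statement (iii), which is an equality for $n=2$ and $\Theta=\theta I$, will give the exact rate.

\section{Convergence analysis}\label{s4}

\subsection{Convergence for every appraisal period}

The following theorem is our main result.

\begin{theorem}\label{main}
(Convergence rate with general topology) Let Assumption~\ref{A} hold, let $\tau\in\{1,2,\dots,\infty\}$, and put
\[
\lambda=1-(1-\theta)(1-\theta^\tau),\qquad \Lambda=1-\frac{1-\lambda}{1+\theta}.
\]
Then every trajectory of system \eqref{sys} satisfies, for all $s\ge1$:
\begin{enumerate}
\item $\norm{x(s)-x^*}_1\le\norm{V(s)-V^*}_\infty\le2\Lambda^s$;
\item $\norm{x(s)-x^*}_1\le640\,(1-\theta)^{-6}\lambda^s$.
\end{enumerate}
\end{theorem}

The rate in (ii) equals $\theta$ over issue sequences and $\theta(2-\theta)$ over a single issue. Theorem~\ref{slow} shows that it cannot be lowered. Statement (i) has a weaker rate but an absolute prefactor. It shows that, in a group of any size, the error is at most $\beta\in(0,1)$ once
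\[
s\ge\frac{2\ln(2/\beta)}{(1-\theta)(1-\theta^\tau)}.
\]

\subsection{Further results over issue sequences}

\begin{theorem}\label{switch}
(Convergence rate with switching topology) Let $(C(s),\Theta(s))_{s\ge0}$ be any sequence of networks of $n$ individuals satisfying Assumption~\ref{A} with the same $\theta$, and let $F_s$ be the corresponding maps. Then any two solutions in $\Delta_n$ of $x(s+1)=F_s(x(s))$ satisfy
\[
\norm{x(s)-x'(s)}_1\le\frac{4\,\theta^{s-1}}{1-\theta},\qquad s\ge1 .
\]
\end{theorem}

On a fixed network, the gains give a finer asymptotic bound.

\begin{lemma}\label{pair}
(Network-dependent rate) Under Assumption~\ref{A}, every trajectory of \eqref{sys} with $\tau=\infty$ satisfies
\[
\limsup_{s\to\infty}\norm{x(s)-x^*}_1^{1/s}\le R:=\max_{i\ne j}\,(x_i^*\kappa_i+x_j^*\kappa_j).
\]
\end{lemma}

Take $\theta=\theta_{\max}$. Then $\kappa_i\le a$, and $x_i^*\le(1+n\theta_{\rm ave}-\theta_{\min})/n$ by \cite[Lemma 2]{T}. Hence $R$ never exceeds the contraction constant $2a(1+n\theta_{\rm ave}-\theta_{\min})/n$ of \cite{T}.

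\section{Examples and optimality}\label{s5}

\begin{theorem}\label{slow}
(Slow networks) Let $\Theta=\theta I$, $C_{12}=C_{21}=1$, and $C_{k1}=C_{k2}=1/2$ for $k\ge3$. For any $\tau$, start system \eqref{sys} from $V(0)=I$ and $x(0)=\e_1$. Then:
\begin{enumerate}
\item if $n=2$, then $\norm{x(s)-x^*}_1=\theta\lambda^{s-1}$ for all $s\ge1$;
\item for every $n\ge2$,
\[
\liminf_{s\to\infty}\norm{x(s)-x^*}_1^{1/s}\ge1-(1-\theta^4)(1-\theta^\tau)\ge1-4(1-\lambda).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $\tau=1$, $\Theta=\theta I$ and doubly-stochastic $C$, the text following \cite[Lemma 3]{T} states that $x(s+1)=\theta x(s)+\epsilon\one/n$. This would contradict (i), but the recursion does not hold in general. For $n=2$, $\theta=1/2$ and $x(0)=\e_1$, direct computation gives $x_1(1)=3/4$ and $x_1(2)=11/16$, rather than $5/8$. The conclusion of that lemma remains true by Theorem~\ref{main}.
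\end{remark}

For $\tau=\infty$, let $\varrho_n(\theta)$ be the supremum of $\limsup_s\norm{x(s)-x^*}_1^{1/s}$ over all initial states and all fixed networks of $n$ individuals satisfying Assumption~\ref{A}. Theorems~\ref{main} and~\ref{slow} give $\theta^4\le\varrho_n(\theta)\le\varrho_2(\theta)=\theta$.

\begin{theorem}\label{size}
(Worst rate over issue sequences for a given group size) For every fixed $n\ge2$,
\[
\lim_{\theta\to1}\frac{1-\varrho_n(\theta)}{1-\theta}=c_n:=\frac2n\sqrt{(n-1)(2n-3)} .
\]
\end{theorem}

The constants increase from $c_2=1$ towards $2\sqrt2$. The limit is attained by networks in which two individuals listen to each other and all others listen to the same one of them.

\section{Conclusions}\label{s6}

The appraisal period does not affect equilibrium social power, but it does affect the speed of convergence. With susceptibilities at most $\theta$, the worst gap per appraisal is exactly $1-\theta$ over issue sequences and $(1-\theta)^2$ over a single issue. We have not determined the best prefactor in Theorem~\ref{main}(ii), the exact worst rate for fixed $n\ge3$ and fixed $\theta$, or the behavior under switching when $\tau$ is finite.

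\appendix

\section{Proof of Lemma \ref{basic}}

Statement (i) follows by inserting $W(z)=I-(I-\diag(z))L$ into $U=\Theta W(z)U+I-\Theta$.

Consider a walk which, at node $k$, stops with probability $1-\theta_k$ and otherwise moves according to $W(z)$. By the Neumann series, $U_{ji}$ is the probability that the walk from $j$ stops at $i$. Thus $U_{ji}=h_{ji}v_i$, where $h_{ji}$ is the probability that it visits $i$.

Regarding (ii), we have $v_i\ge1-\theta_i\ge\epsilon$ and $p_i\ge v_i/n$. The walk from $j$ stops before leaving $j$ with probability $(1-\theta_j)/(1-\theta_jz_j)\ge\epsilon/(1-\theta z_j)$. This is a lower bound for $1-h_{ji}$.

Regarding (iii), $d_i=\sum_{j\ne i}C_{ij}(v_i-U_{ji})$ is an average of numbers in $[\epsilon v_i,v_i]$. In the sum $n(v_i-p_i)=\sum_{j\ne i}(v_i-U_{ji})$, the largest term is therefore at least $d_i$. Each of the other $n-2$ terms is at least $\epsilon v_i$.

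Regarding (iv), the walk from $j$ may visit $i$ and then stop away from $j$, so $w_j\ge h_{ji}(1-U_{ij})$. The claim follows since $(1-U_{ij})(v_i+U_{ij})=v_i+U_{ij}(1-v_i-U_{ij})\ge v_i$.

Regarding (v), subtraction gives $(I-\Theta W(z'))(U(z')-U)=\Theta\diag(z'-z)LU$. By (i),
\[
U(z')-U=U(z')\diag(z'-z)(I-\diag(z))^{-1}(I-U).
\]
Now multiply on the left by $\one^T/n$ and transpose. \qed

\section{Proof of Theorem \ref{gain}}

Apply Lemma~\ref{basic} at $z=p=x^*$, and write $x_i=x_i^*$, $y_i=1-x_i$. We omit the index when only one individual is involved. Since $\kappa_i=a_id_i\le ad_i$ and $v=1-\kappa y$, Lemma~\ref{basic}(iii) yields
\begin{gather}
y(1-\kappa)=v-x\ge(1-m)\frac{\kappa}{2a}+m\epsilon v,\label{gA}\\
\kappa\le av,\quad\text{equivalently}\quad\kappa(1-\theta x)\le\theta .\label{gB}
\end{gather}
In particular, $\kappa<1$ and $v\ge x$.

Regarding (i), if $x\ge1/2$ and $\kappa>\theta$, then the left side of \eqref{gA} is less than $\epsilon/2$ and the right side is at least $\epsilon/2$. This is impossible. Next suppose that $\kappa>5\theta/4$. By \eqref{gB}, $x>1/(5\theta)$ and $v\ge\kappa/a>5\epsilon/4$. Then \eqref{gA} gives
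\[
\frac{5\epsilon}{4}\min\Big\{\frac12,\epsilon\Big\}\le y(1-\kappa)<\Big(1-\frac1{5\theta}\Big)\Big(1-\frac{5\theta}4\Big)=\frac{5\epsilon}4-\frac1{5\theta}.
\]
Hence $4/25<\theta(1-\theta)\max\{1/2,\theta\}\le4/27$, a contradiction.

Regarding (ii), we may assume $\kappa>\gamma$. Then (i) forces $\theta>3/5$, so $\gamma^2>1/2$. As $w\le\theta$, we get $v+\gamma^2w\ge1-\theta/2\ge1/(1+\theta)$. Using \eqref{gA} and $\gamma/(2a)=\epsilon/(1+\theta)=1-\gamma$, we conclude that
\[
1-\kappa+\kappa\gamma\eta w\ge(1-m)\frac{\gamma}{2a}+m\epsilon(v+\gamma^2w)\ge1-\gamma .
\]

Regarding (iii), put $S=x_i\kappa_i+x_j\kappa_j$. First let $n=2$. Then $d_1=d_2=v_1+v_2-1=:d$. For both individuals, $\kappa\le ad$ and $y(1-\kappa)=d/2$. If $d\le\epsilon$, both gains are at most $\theta$ and (iii) follows. If $d>\epsilon$, then $S=1-\frac d2(x_1/x_2+x_2/x_1)\le1-d$, so
\[
S+\epsilon\kappa_i\le1-d+\theta d\le1-\epsilon^2=\theta(1+\epsilon).
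\]

Now let $n\ge3$. By (i), it suffices to prove $S\le\theta(1-\epsilon/4)$. Put $u=1-x_i-x_j$, so that $u\ge\eta\ge\epsilon/3$. If $u\ge1/2$, then (i) gives $S\le5\theta/8$, which is enough. Assume $u<1/2$. Substituting $v=1-\kappa y$ in \eqref{gA} gives
\[
\kappa\le f(x):=\frac{1-x-\eta}{(1-\eta)(1-x)+1/(na)} .
\]
On $[0,1]$ the function $f$ is decreasing and concave, so $xf(x)$ is concave. Set
\[
N=\theta(1-\eta)(1+u)+\epsilon-\eta,\qquad g=\epsilon+\theta\eta .
\]
Jensen's inequality and $2/(na)=(\epsilon-\eta)/\theta$ give
\[
S\le(1-u)f\Big(\frac{1-u}2\Big)=\theta(1-u)\frac{1+u-2\eta}{N}=\theta(1-u)\Big(1+\frac{gu-\epsilon\eta}{N}\Big).
\]
Since $g\le4\eta$, we have $gu-\epsilon\eta\le g(u-\epsilon/4)$, and the last quantity is positive. Moreover, $N-(1-u)g$ is increasing in $u$ and equals $\theta(1-2\eta)\ge0$ at $u=\eta$. Thus $(1-u)g\le N$, and $S/\theta\le(1-u)+(u-\epsilon/4)=1-\epsilon/4$. \qed

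\section{Proof of Theorem \ref{main}}

For finite $\tau$ we have $V(s+1)=U(x(s))+(\Theta W(x(s)))^\tau\big(V(s)-U(x(s))\big)$. Since $U$ is continuous, the state at each fixed $s$ converges, as $\tau\to\infty$, to the state for $\tau=\infty$. So it suffices to treat finite $\tau$.

Put $E(s,t)=V(s,t)-V^*$, $E(s)=E(s,0)$ and $\delta(s)=x(s)-x^*$. The rows of $E(s,t)$ sum to zero, so each entry is at most $\frac12\norm{E(s,t)}_\infty$ in absolute value. For $s\ge1$ we have $\delta(s)=E(s)^T\one/n$. Lemma~\ref{basic}(i) gives $\Theta LV^*=(I-\Theta)K$, and hence
\begin{equation}\label{err}
E(s,t+1)=\Theta W(x(s))E(s,t)+(I-\Theta)\diag(\delta(s))K .
\end{equation}

Regarding (i), we prove by induction on $s$ that
\begin{equation}\label{ind}
\norm{E(s)}_\infty\le2\Lambda^s,\qquad \max_j\kappa_j|\delta_j(s)|\le\gamma\Lambda^s .
\end{equation}
For $s=0$ the first bound is clear. For the second, $|\delta_j(0)|\le\max\{x_j^*,1-x_j^*\}$. We have $\kappa_j(1-x_j^*)=1-V_{jj}^*\le\theta\le\gamma$, and $\kappa_j\le\theta$ when $x_j^*\ge1/2$.

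Assume \eqref{ind} for $s$, and let $M_t=\Lambda^s(\gamma+(1-\gamma)\theta^t)$. Then $M_0=\Lambda^s$, $M_\tau=\Lambda^{s+1}$, and
\[
\theta_jM_t+(1-\theta_j)\gamma\Lambda^s\le\theta M_t+\epsilon\gamma\Lambda^s=M_{t+1}.
\]
As $\norm{K_j}_1=2\kappa_j$, equation \eqref{err} gives $\norm{E(s,t)}_\infty\le2M_t$ for $0\le t\le\tau$. This proves the first bound for $s+1$.

Fix $i$, and put $w_i=1-V_{ii}^*$, $P_i=1$ and $P_j=V_{ii}^*+V_{ij}^*\le1$ for $j\ne i$. Then $\sum_j(1-P_j)=(n-2)w_i$, and $|K_{ji}|\le\kappa_jP_j$ by Lemma~\ref{basic}(iv). The last update of the period gives
\[
|E_{ji}(s+1)|\le\theta_jM_{\tau-1}+(1-\theta_j)\gamma\Lambda^sP_j\le\Lambda^{s+1}-\epsilon\gamma\Lambda^s(1-P_j).
\]
Averaging over $j$ yields $|\delta_i(s+1)|\le\Lambda^{s+1}(1-\gamma\eta w_i)$. Theorem~\ref{gain}(ii) completes the induction.

Regarding (ii), we construct a norm in which the linear part of \eqref{err} contracts by $\lambda$. The nonlinear part is then absorbed using (i) and the inequality $\Lambda^2<\lambda$.

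\emph{Step 1: the linear part.} Put
\[
A=\Theta W(x^*),\qquad H=A^\tau,\qquad B=\sum_{t=0}^{\tau-1}A^t(I-\Theta)=(I-H)V^* .
\]
These matrices are nonnegative. Since $\Theta W(x(s))=A+\Theta\diag(\delta(s))L$, iterating \eqref{err} gives
\begin{equation}\label{lin}
E(s+1)=HE(s)+B\diag(\delta(s))K+Q(s),
\end{equation}
where $Q(s)=\sum_{t=0}^{\tau-1}A^{\tau-1-t}\Theta\diag(\delta(s))LE(s,t)$. We have $\norm{A}_\infty\le\theta$, $\norm{L}_\infty=2$, $\norm{\delta(s)}_\infty\le\Lambda^s$ and $\norm{E(s,t)}_\infty\le2\Lambda^s$. Therefore $\norm{Q(s)}_\infty\le4a\Lambda^{2s}$.

\emph{Step 2: the weights.} Note that $\lambda=\theta+\epsilon\theta^\tau\le\theta(1+\epsilon)$ and $\lambda-\theta^\tau=\theta(1-\theta^\tau)\ge\theta\epsilon$. As $\norm{H}_\infty\le\theta^\tau$, we may define
\[
\omega^T=\frac{\one^T}{n}\sum_{l\ge0}\lambda^{-l-1}H^l,\qquad q^T=\omega^TB .
\]
Then $\omega^TH=\lambda\omega^T-\one^T/n$ and $\omega^T\one\le1/(\lambda-\theta^\tau)$. From $\sum_lH^lB=V^*$ and $\lambda<1$ we get $q\ge x^*/\lambda$. Also,
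\[
q^T\one=\omega^T(I-H)\one=1+(1-\lambda)\omega^T\one\le1+\epsilon/\theta=1/\theta .
\]
Hence $\theta(1+\epsilon)q-x^*$ is nonnegative, and its entries sum to at most $\epsilon$. Put $r_j=q_j\kappa_j$. By Theorem~\ref{gain}(iii),
\begin{equation}\label{rr}
r_i+r_j\le\frac{x_i^*\kappa_i+x_j^*\kappa_j+\epsilon\max\{\kappa_i,\kappa_j\}}{\theta(1+\epsilon)}\le1,\qquad i\ne j .
\end{equation}
Similarly, $r_j\le\kappa_j(x_j^*+\epsilon)/(\theta(1+\epsilon))$. By Theorem~\ref{gain}(i), this is at most $15/16$ if $x_j^*<1/2$. Otherwise it is at most $1-(1-x_j^*)/2\le1-\epsilon/4$. Thus the numbers $\mu_j=1/(1-r_j)$ lie in $[1,16/\epsilon]$.

Write $\norm{\xi}_\mu=\sum_i\mu_i|\xi_i|$. By \eqref{rr}, $r_j\mu_i\le1$ for $i\ne j$, so
\begin{equation}\label{mu}
q_j\norm{K_j}_\mu\le r_j\big(\mu_j+\max_{i\ne j}\mu_i\big)\le r_j\mu_j+1=\mu_j .
\end{equation}

\emph{Step 3: contraction.} Define $\mathcal N(E)=\sum_j\omega_j\norm{E_j}_\mu$. For $s\ge1$,
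\[
\mathcal N(HE(s))\le\lambda\mathcal N(E(s))-\frac1n\sum_j\norm{E_j(s)}_\mu\le\lambda\mathcal N(E(s))-\norm{\delta(s)}_\mu .
\]
By \eqref{mu}, $\mathcal N(B\diag(\delta(s))K)\le\sum_jq_j|\delta_j(s)|\,\norm{K_j}_\mu\le\norm{\delta(s)}_\mu$. So \eqref{lin} gives
\[
\mathcal N(E(s+1))\le\lambda\mathcal N(E(s))+\mathcal N(Q(s)).
\]

\emph{Step 4: summation.} Put $c=1-\lambda\in[\epsilon^2,\epsilon]$. Then
\[
\lambda-\Lambda^2=\frac{c(1-\theta^2-c)}{(1+\theta)^2}\ge\frac{\theta\epsilon^3}{4}.
\]
Also $\Lambda\le2\lambda$, because $\gamma\le2\theta$. From $\lambda\omega\ge\one/n$ we get $\norm{\delta(s)}_1\le\lambda\mathcal N(E(s))$. From $\lambda\omega^T\one\le2/\epsilon$ we get $\lambda\mathcal N(E)\le32\epsilon^{-2}\norm{E}_\infty$ for every matrix $E$. Iterating Step 3 from $s=1$, we obtain
\[
\norm{\delta(s)}_1\le\frac{32}{\epsilon^2}\lambda^s\Big(\frac{2\Lambda}{\lambda}+4a\sum_{l\ge1}\frac{\Lambda^{2l}}{\lambda^{l+1}}\Big)\le\frac{32}{\epsilon^2}\Big(4+\frac{16}{\epsilon^4}\Big)\lambda^s\le\frac{640}{\epsilon^6}\lambda^s .
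\]
This is (ii). \qed

\section{Proof of Theorem \ref{switch}}

Every $F_s$ maps $\Delta_n$ into the convex set $\Omega=\{z\in\Delta_n: z\ge\epsilon\one/n\}$. Following \cite{Y}, we measure a tangent vector $\xi$, with $\one^T\xi=0$, at $z\in\Omega$ by
\[
|\xi|_z=\sum_i\frac{|\xi_i|}{1-z_i},\qquad\text{so that}\qquad\norm{\xi}_1\le|\xi|_z\le\frac2\epsilon\norm{\xi}_1 .
\]
The segment from $x(1)$ to $x'(1)$ has length at most $4/\epsilon$. It therefore suffices to show that every map $F$ allowed by Assumption~\ref{A} multiplies the lengths of curves in $\Omega$ by at most $\theta$.

Use the notation of Lemma~\ref{basic}. By part (v), the derivative of $F$ at $z$ is $J=(I-U)^T\diag(p_j/(1-z_j))$. Since $1-p_i\ge p_j+\eta$ for $i\ne j$,
\begin{equation}\label{col}
|J\xi|_p\le\sum_j\phi_j\frac{|\xi_j|}{1-z_j},\qquad\phi_j=w_j\Big(\frac{p_j}{1-p_j}+\frac{p_j}{p_j+\eta}\Big).
\end{equation}
Fix $j$ with $w_j>0$; otherwise $\phi_j=0$. Put
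\[
c=\frac1{na(1-z_j)},\qquad X=(1-\eta)\frac{v_j}{w_j}-c,\qquad Y=1-\eta+c .
\]
Lemma~\ref{basic}(i) and (iii) give $0<p_j\le w_jX<1$. The expression for $\phi_j$ is increasing in $p_j$, and $1/w_j=(X+Y)/(1-\eta)$. Hence
\begin{equation}\label{phi}
\phi_j\le\frac{(1+\eta)(1-\eta)^2X}{(Y+\eta X)(X+\eta Y)}\le\frac{(1-\eta)^2}{(1+\eta)(1-\eta+c)},
\end{equation}
where we used $(Y+\eta X)(X+\eta Y)\ge(1+\eta)^2XY$.

Let $n\ge3$. As $z_j\ge\epsilon/n$, we have $\theta c\ge\epsilon/(n-\epsilon)$. So $\phi_j\le\theta$ follows from \eqref{phi} once
\[
1-\eta-\theta(1+\eta)\le\frac{1+\eta}{1-\eta}\cdot\frac{\epsilon}{n-\epsilon}.
\]
The left side equals $\frac\epsilon n(2-(n-2)\theta)\le\frac\epsilon n(1+\epsilon)$. The right side is at least $\frac\epsilon n(1+2\eta+\frac\epsilon n)\ge\frac\epsilon n(1+\epsilon)$. Thus $|J\xi|_p\le\theta|\xi|_z$.

Let $n=2$. Then \eqref{phi} reads $\phi_j\le\Phi(1-z_j)$, where $\Phi(t)=2at/(1+2at)$ is increasing and concave. Since $|\xi_1|=|\xi_2|$, inequality \eqref{col} gives, for $\xi\neq0$,
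\[
|J\xi|_p/|\xi|_z\le z_1\Phi(z_2)+z_2\Phi(z_1)\le\Phi(2z_1z_2)\le\Phi(1/2)=\theta .
\]
This completes the proof. \qed

\section{Proof of Lemma \ref{pair}}

Let $R'>R$, $r_j=x_j^*\kappa_j$ and $\mu_j=1/(R'-r_j)$. As in \eqref{mu}, $x_j^*\norm{K_j}_\mu\le r_j\mu_j+1=R'\mu_j$. Lemma~\ref{basic}(v) gives $\delta(s+1)=K^T\diag(x(s+1))\delta(s)$, so
\[
\norm{\delta(s+1)}_\mu\le R'\max_j\frac{x_j(s+1)}{x_j^*}\,\norm{\delta(s)}_\mu .
\]
The maximum tends to $1$ by Theorem~\ref{main}. Now let $R'$ decrease to $R$. \qed

\section{Proof of Theorem \ref{slow}}

The equilibrium is unique by Theorem~\ref{main}, so $x_1^*=x_2^*$ by symmetry. With $D(s)=x_1(s)-x_2(s)$, it follows that $\norm{x(s)-x^*}_1\ge|D(s)|$, with equality for $n=2$. The individuals $k\ge3$ have a common self-weight $\chi$, and we may write
\[
V(s,t)(\e_1-\e_2)=(\sigma+\pi,\ \sigma-\pi,\ u,\dots,u)^T .
\]
One opinion update acts by
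\[
\sigma^+=\theta\sigma+\theta\pi D,\qquad\pi^+=\epsilon-\theta(n-2)\chi\pi,\qquad u^+=\theta(\chi u+(1-\chi)\sigma),
\]
and an appraisal sets $D=(2\sigma+(n-2)u)/n$. Initially $\sigma=u=\chi=0$ and $\pi=D=1$. After each update of the first period, $\sigma=\theta$ and $\pi=\epsilon$.

Regarding (i), we have $D(1)=\theta$, and $\pi=\epsilon$ from then on. In period $s\ge1$, after $t$ updates, $\sigma=(\theta+\epsilon\theta^t)D(s)$. Hence $D(s+1)=\lambda D(s)$.

Regarding (ii), the case $n=2$ follows from (i), so let $n\ge3$. For $k\ge3$, the only nonzero entry in column $k$ of $V$ is $V_{kk}$. Hence $\chi\le1/n$ and $V_{kk}^+=\theta\chi V_{kk}+\epsilon$. The first update gives $V_{kk}=\epsilon$, and by induction $V_{kk}\le n\epsilon/(n-1)$ afterwards. Thus $\chi\le\epsilon/(n-1)$ at all times. From the first update on, it follows that $\theta\epsilon\le\pi\le\epsilon$, $\sigma>0$, $u\ge0$, $D>0$, and
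\[
\sigma^+\ge\theta\sigma+\theta^2\epsilon D,\qquad u^+\ge\theta^2\sigma .
\]
Put $\rho=\theta^4+(1-\theta^4)\theta^\tau$. Suppose that $\sigma\ge c$ and $D\ge\theta^2c$ at the start of a period $s\ge1$. After $t\le\tau$ updates,
\[
\sigma\ge c\,(\theta^4+(1-\theta^4)\theta^t)\ge\rho c .
\]
So $u\ge\theta^2\rho c$ at the end of the period, and the next period starts with $\sigma\ge\rho c$ and $D\ge\theta^2\rho c$. The hypothesis holds at $s=1$ for some $c>0$, so $D(s)\ge\theta^2c\rho^{s-1}$. Finally, $1-\theta^4\le4\epsilon$. \qed

\section{Proof of Theorem \ref{size}}

Since $\varrho_2(\theta)=\theta$, let $n\ge3$. Write $x_i=x_i^*$, $y_i=1-x_i$, $v_i=V_{ii}^*$ and $u=1-x_1-x_2$.

\emph{Lower bound on the gap.} By Lemma~\ref{pair}, it suffices to take a sequence of networks with $\theta\to1$ along which $(1-R)/\epsilon$ has a finite limit $\ell$, and to prove $\ell\ge c_n$. Label the individuals so that the pair $\{1,2\}$ attains $R$. Then
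\begin{equation}\label{gap}
1-R=u+\sum_{i=1}^2\frac{x_i}{y_i}(v_i-x_i),\qquad v_i-x_i=\frac1n\sum_{k\ne i}(v_i-V_{ki}^*).
\end{equation}
By Lemma~\ref{basic}(ii), $u\ge\eta$ and $v_i-x_i\ge\epsilon x_i/2$. Hence $u\to0$, and $x_1,x_2$ stay away from $1$. Along a subsequence, $x_1\to\xi\in(0,1)$ and $x_2\to1-\xi$.

The same lemma gives $D_1:=v_1-V_{21}^*\ge\epsilon x_1/(1-\theta x_2)=(1+o(1))\epsilon$. Likewise $D_2:=v_2-V_{12}^*\ge(1+o(1))\epsilon$. For $k\ge3$, let $\pi_k$ be the probability that the walk of Appendix A, started at $k$, first enters $\{1,2\}$ at node $1$. It first enters at node $2$ with probability at most $\theta-\pi_k$. Therefore
\[
v_1-V_{k1}^*\ge\epsilon v_1+(\theta-\pi_k)D_1,\qquad v_2-V_{k2}^*\ge\epsilon v_2+\pi_kD_2 .
\]
Pass to a subsequence along which the average of the $\pi_k$ tends to $\pi\in[0,1]$. Put $b=\xi/(1-\xi)$, and note that $b\xi+(1-\xi)/b=b+1/b-1$. Then \eqref{gap} and $v_i\ge x_i$ give
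\begin{align*}
n\ell&\ge n-2+b\big[1+(n-2)(\xi+1-\pi)\big]+b^{-1}\big[1+(n-2)(1-\xi+\pi)\big]\\
&=(n-1)(b+b^{-1})+(n-2)\big((1-\pi)b+\pi b^{-1}\big).
\end{align*}
This expression is affine in $\pi$. At $\pi=0$ and $\pi=1$ it is at least $2\sqrt{(n-1)(2n-3)}$, by the inequality of arithmetic and geometric means. So $\ell\ge c_n$.

\emph{Matching networks.} Let $C_{12}=C_{21}=1$, and let $C_{k1}=1$ and $\theta_k=\theta$ for $k\ge3$. Let $\chi\in(0,1/n)$ solve $\chi(1+a(1-\chi))=1/n$, and put $u=(n-2)\chi$. Then $au\to m$ as $\theta\to1$. Fix $\xi\in(0,1)$, and set
\[
x=(\xi(1-u),(1-\xi)(1-u),\chi,\dots,\chi)^T,\qquad Z=a\min\{x_1y_1,x_2y_2\}-1 .
\]
Choose $\theta_1,\theta_2$ so that
\[
a_1=\frac{Z}{x_1y_1},\qquad a_2=\frac{Z+1/n-x_2}{x_2y_2}.
\]
For $\theta$ near $1$ we have $0<a_1,a_2\le a$, so Assumption~\ref{A} holds. Moreover, $a_1/a\to1$ and $a_2/a\to1$.

By Lemma~\ref{basic}(i), $p=F(z)$ solves $p+L^T\diag(a_k(1-z_k))p=\one/n$. Hence the segment $\{z\in\Delta_n:z_k=\chi\text{ for }k\ge3\}$ is invariant, and on it
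\[
F_2(z)=\frac{1/n+a_1(1-u)(u+z_2)}{1+a_1(u+z_2)+a_2(1-z_2)} .
\]
By the choice of $a_1$ and $a_2$, the point $x$ is fixed, so $x=x^*$. The derivative of this fractional linear function at $x_2$ is
\[
\rho=\frac{a_1x_1+a_2x_2}{1+a_1y_1+a_2y_2}>0 .
\]
The function is therefore injective. Every other trajectory on the segment converges to $x^*$ without reaching it, and so has rate exactly $\rho$. Thus $\varrho_n(\theta)\ge\rho$.

Finally, $\epsilon(1+a_1y_1+a_2y_2)\to1$, and with $b=\xi/(1-\xi)$,
\begin{align*}
(1-\rho)(1+a_1y_1+a_2y_2)&=1+Zu\Big(\frac1{x_1y_2}+\frac1{x_2y_1}\Big)+\Big(\frac1n-x_2\Big)\Big(\frac1{x_2}-\frac1{y_2}\Big)\\
&\longrightarrow m(b+b^{-1})+\frac{b-b^{-1}}{n}+b^{-1}=\frac{(n-1)b+(2n-3)b^{-1}}{n}.
\end{align*}
For $b=\sqrt{(2n-3)/(n-1)}$ this limit equals $c_n$. \qed

\end{document}
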